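# Uniform Action Switching is Nearly Optimal among Memoryless Ordinal Rules for Simple Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple Policy Iteration solves a Markov Decision Problem (MDP) by repeatedly switching the improvable state of highest index. Kalyanakrishnan, Misra, and Gopalan (2016) analysed RSPI, the version that switches to a uniformly random improving action. With $n$ states and $k$ actions, it makes at most $(1+H_{k-1})^n$ policy evaluations in expectation, where $H_j$ is the $j$-th harmonic number. The best lower bound we know of is $\Omega(2^n\log k)$.

We show that the upper bound has the correct base, up to an additive term that vanishes as $k$ grows. For all sufficiently large $k$ and every $n$, we construct an MDP and an initial policy from which RSPI needs $(1+H_{k-1}-O(k^{-1/3}\ln k))^n$ expected evaluations. Next we consider every memoryless action-switching rule, randomised or not, that sees only the current policy and the ranking of all action gains. Under each such rule, Simple Policy Iteration needs $(1+H_{k-1}-o(1))^n$ expected evaluations on some MDP with $n$ states, a sink, and a discount factor close to 1. Finally, starting RSPI from one of any prescribed number of uniformly random policies, as in Guess-and-Max, leaves the worst-case base at $(1-o(1))\ln k$ once the guesses are counted.

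## 1 Introduction

An MDP $(S,A,R,T,\gamma)$ has states $S=\{s_1,\dots,s_n\}$ and actions $A=\{1,\dots,k\}$. Action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. A *policy* $\pi:S\to A$ has value $V^\pi(s)$, the expected sum of rewards from $s$, discounted by $\gamma\in(0,1)$. Policy Iteration (PI) (Howard 1960) finds a policy maximising all these values through a sequence of local improvements.

Kalyanakrishnan, Misra, and Gopalan (2016) proposed two ways to randomise PI. **Guess-and-Max** evaluates random policies and starts PI from the best one. **RSPI** couples Simple PI (Melekopoglou and Condon 1994) with a uniformly random choice among improving actions. Their analysis of RSPI charges a factor of $1+H_{k-1}\le 2+\ln(k-1)$ to each state.

There are reasons to suspect slack in this bound. The analysis allows each of exponentially many sub-problems to begin at its worst action, although an MDP has only $O(n^2k)$ parameters. The algorithm also ignores which improving actions look most promising, and it makes no use of a good initial policy. We show that little is gained on any of these three counts. Our results hold for all sufficiently large $k$ and every $n\ge1$, and all implied constants are absolute.

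1. **The analysis is nearly exact** (Theorem 10). For every $\gamma\in(0,1)$, RSPI can need $\left(1+H_{k-1}-O(k^{-1/3}\ln k)\right)^n$ expected evaluations.

2. **The switching rule is nearly optimal** (Theorem 14). Under every memoryless rule that sees only the current policy and the ranking of the gains, Simple PI can need $\left(1+H_{k-1}-O(\ln\ln k/\ln k)\right)^n$ expected evaluations. These MDPs have an additional sink state and a discount factor close to 1.

3. **Guessing helps little** (Theorem 15). Suppose RSPI starts from one of $\tau$ uniformly random policies, selected by any criterion. For every $\tau$, the total expected cost can be $\left(\ln k-O((\ln\ln k)^2)\right)^n/(4\ln^2k)$.

Section 2 describes the algorithms and earlier bounds. Section 3 presents the construction behind all three results, which we prove in sections 4, 5, and 6. Section 7 concludes.

## 2 Simple Policy Iteration and its Complexity

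### 2.1 Switching Rules

The *gain* of action $a$ at state $s$ under $\pi$ is
$$Q^\pi(s,a)-V^\pi(s)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')-V^\pi(s).$$
An action with positive gain is *improving*, and a state with such an action is *improvable*. Simple PI evaluates the current policy and switches the improvable state of highest index to an improving action. It halts, at an optimal policy, when no state is improvable. By the policy improvement theorem (Howard 1960), no policy is visited twice.

**Definition 1** (Ordinal rule). *The* view *of $\pi$ consists of $\pi$ and the outcomes of all comparisons between gains, over all states and actions. An* ordinal rule *maps the current view to a probability distribution over the improving actions of the state being switched.*

Ordinal rules are memoryless, but may be arbitrarily complicated and may depend on $n$ and $k$. Actions taken by $\pi$ have zero gain, so the view includes the sign of every gain. Examples are the uniform rule of RSPI, least-index selection, greedy maximisation of $Q^\pi$, and any lottery based on the ranks of the $Q$-values. Some restriction on information is necessary, since a rule that reads $R$ and $T$ can solve each sub-problem outright.

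### 2.2 Upper Bounds

**Theorem 2** (Kalyanakrishnan, Misra, and Gopalan 2016, proof of Theorem 12). *From any initial policy, RSPI makes at most $(1+H_{k-1})^n$ policy evaluations in expectation.*

A *sink* is a state at which every action loops with zero reward. It is never switched, so adding one does not affect this bound.

Subexponential algorithms are known (Kalai 1992; Matoušek, Sharir, and Welzl 1996). They do not follow a fixed order of states, and our lower bounds do not apply to them.

### 2.3 Lower Bounds

Melekopoglou and Condon (1994) showed that Simple PI is exponential for $k=2$. The closest result to ours is that of Ashutosh *et al.* (2020), who prove $\Omega(2^n\log k)$ for RSPI and $\Omega(2^nk)$ for least-index selection. They leave greedy selection open. They also obtain $\Omega(k^{n/2})$, but with a specially designed choice of states and actions.

For the Random-Edge simplex rule, Milatz (2018) proves a lower bound of order $\log^nk$ on products of $n$ simplices with $O(k)$ vertices each. That bound is meant for fixed $n$, and carries a factor of $1/(n!)^3$. Disser *et al.* (2026) prove a bound of $\Omega(2^{\sqrt N})$, for input size $N$, against deterministic memoryless ranking-based rules. Definition 1 is in the spirit of their framework. Their rules may choose the state as well. Ours may not, but they may randomise and may treat every policy differently.

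We use several established tools. Our triangular systems follow the deformed products of Klee and Minty (1972) and Amenta and Ziegler (1999). Shrinking a gain by means of a likely return to the same state is a known device (Fearnley 2010; Disser and Mosis 2023). Section 5 uses Yao's (1977) averaging principle.

## 3 A Family of Hard MDPs

We want each switch at $s_i$ to turn the best action at $s_{i+1}$ into one of the worst. A minority of the actions, called *trackers*, will each be best for a short range of values at $s_i$ and collapse beyond it. Trackers need trackers of their own at the next state, so their number grows from state to state. We stop this growth by grouping the states into blocks.

### 3.1 Triangular Systems

A *triangular system* has levels $1,\dots,n$. For each level $i$ and action $a$, it specifies an affine function $f_{i,a}(u_1,\dots,u_{i-1})$. All coefficients, including constant terms, are integers of absolute value at most $W$, where $W\ge1$.

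A policy $\pi$ determines a vector $u$ by $u_i=f_{i,\pi(s_i)}(u_1,\dots,u_{i-1})$. We call $f_{i,a}(u)$ the *score* of $a$ at level $i$, and put $\Delta^\pi(i,a)=f_{i,a}(u)-u_i$.

**Lemma 3** (Realisation). *Every triangular system has MDPs of both the following kinds in which the gain of $a$ at $s_i$ always has the sign of $\Delta^\pi(i,a)$.*

*(a) The states are $s_1,\dots,s_n$, and the discount factor is any prescribed $\gamma\in(0,1)$.*

*(b) There is an additional sink. Of any two non-zero gains, the one with smaller $(i-1)k+a$ has the larger absolute value.*

*Proof.* Fix $\eta\in(0,1)$, and put $c=\eta/(2n)$ and $\delta=c/(2W)$. Change coordinates by $v_i=\delta^iu_i+c\sum_{l<i}v_l$. For each pair $(i,a)$, write
$$\delta^if_{i,a}(u)+c\sum_{l<i}v_l=r+\sum_{l<i}w_lv_l .$$
Since $u_l=\delta^{-l}(v_l-c\sum_{l'<l}v_{l'})$, the coefficient of $v_l$ in $\delta^if_{i,a}$ has absolute value at most $\delta W(1+nc)\le c$. Hence $0\le w_l\le2c$, and $w=\sum_lw_l\le\eta$.

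Choose $\mu=\mu_{i,a}$ with $(1-\gamma)/(1-w)\le\mu\le1$. Let action $a$ at $s_i$ earn reward $\mu r$, move to each $s_l$, $l<i$, with probability $\mu w_l/\gamma$, and stay at $s_i$ with probability $(1-\mu)/\gamma$. These probabilities sum to $(1-\mu(1-w))/\gamma\le1$. Any remainder goes to the sink.

For the vector $v$ corresponding to $\pi$, we get
$$R(s_i,a)+\gamma\sum_lT(s_i,a,s_l)v_l-v_i=\mu_{i,a}\,\delta^i\,\Delta^\pi(i,a).$$
The right side vanishes for $a=\pi(s_i)$. Therefore $v=V^\pi$, and the right side is the gain.

For (a), take $\eta=\gamma$ and $\mu=(1-\gamma)/(1-w)$, which leaves no remainder.

For (b), take $\eta=1/2$. Each $\Delta^\pi(i,a)$ is an integer of absolute value at most $D=2(nW)^n$. Put $\zeta=\delta^n/(2D)$, $\mu_{i,a}=\zeta^{(i-1)k+a}$, and $\gamma=1-\zeta^{nk}/2$. A non-zero gain then has absolute value between $\mu_{i,a}\delta^n$ and $\mu_{i,a}D$, which gives the claimed order. □

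From here on we work with scores. An action is *alive* if its score is positive, and *dead* otherwise.

### 3.2 The Construction

Choose integers $L,B\ge1$. Put $m=B(L+1)$ and $q=k-m-2$, and assume $q\ge1$. Define
$$\theta_j=q+2-\left\lceil(q+1)^{1-j/L}\right\rceil\quad(0\le j\le L),\qquad W_1=2k,\quad W_{p+1}=W_p^{m+4}.$$
Thus $1=\theta_0\le\dots\le\theta_L=q+1$.

Divide the levels into consecutive *blocks* of $B$ levels, the last possibly shorter. Let $u_0$ be any constant in $\{1,\dots,q\}$. A level $i$ in *position* $p\in\{1,\dots,B\}$ of its block has the following actions.

- **Rungs.** There are $q$ rungs, with constant scores $1,\dots,q$.

- **Trackers.** There is a list of $p(L+1)$ trackers, each with an affine *test*. The $h$-th tracker has score $W_p^{m+1-h}$ times its test.
  - The list begins with $L+1$ *primary* trackers, with tests $\theta_j-u_{i-1}$ for $j=0,\dots,L$.
  - If $p\ge2$, it continues with one *secondary* tracker $g^+$ for each tracker $g$ of level $i-1$, in the reverse of their order at that level. The test of $g^+$ is $2f_{i-1,g}(u)-u_{i-1}$.

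- **Exits.** An exit has score $W_p^{m+2}$ times its test. If $p=1$, there are two exits, with tests $u_{i-1}-q$ and $1-u_{i-1}$. If $p\ge2$, there is one, with test $u_{i-1}-W_{p-1}^{m+1}$.

- **Padding.** Any remaining actions have score 0.

*Band* $j$, for $1\le j\le L$, consists of the rungs with scores $x\in[\theta_{j-1},\theta_j)$. Equivalently,
$$(q+1)^{1-j/L}\le q+1-x<(q+1)^{1-(j-1)/L}.\tag{1}$$

Under a given policy, a block and its levels are *regular* if the block is the first one, or if the level just before it holds a rung. Every score other than a rung's is a multiple of some $W_p>q$. So the input $u_{i-1}$ to the first level $i$ of a block lies in $\{1,\dots,q\}$ exactly when the block is regular.

**Lemma 4.** *At a regular level, all exits are dead. An alive tracker scores more than $q$, and at least twice as much as every tracker listed after it.*

*Proof.* We show by induction on $p$ that exits are dead and all tests have absolute value at most $W_p/2$. For $p=1$ this follows from $1\le u_{i-1}\le q$.

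Assume it for position $p$. Scores there have absolute value at most $W_p^{m+1}/2$, apart from the exits, whose scores lie in $[-W_p^{m+3}/2,\,0]$. Hence the next exit is dead, and the next tests have absolute value at most $W_p^{m+1}+W_p^{m+3}/2\le W_{p+1}/2$.

Tests are integers. So if the $h$-th tracker is alive, it scores at least $W_p^{m+1-h}>q$, while every later tracker scores at most $W_p^{m-h}\cdot W_p/2$. □

In particular, the alive actions of a regular level have distinct scores. The first alive tracker, if there is one, is the best action.

Fix the actions at levels $1,\dots,i$. A *completion* of this prefix is a policy that extends it and has no improvable level after $i$.

**Lemma 5** (Completions). *Suppose level $i<n$ holds action $b$, and level $i+1$ is regular or begins a block. Then the completion is unique, and each later level holds an action that scores strictly more than its alternatives.*

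*(1) If level $i+1$ is not regular, all later levels hold exits.*

*(2) If level $i+1$ is regular, it holds a tracker $b^*$. When $u_i\le q$, this is the first primary tracker with $\theta_j>u_i$. When $u_i>q$, it is $b^+$. The rest of that block holds $(b^*)^+,((b^*)^+)^+,\dots$, and all later blocks hold exits.*

*Proof.* Scores depend only on earlier levels, so we can find the best actions one level at a time.

(1) We claim that at each position $p$ of the irregular block, the unique best action is an exit whose score exceeds $W_p^{m+1}$ and is at least twice that of every tracker.

Consider $p=1$, with input $y$. If $y>q$, all trackers and the second exit are dead, and the first exit scores at least $W_1^{m+2}$. If $y\le0$, the first exit is dead and the second scores $W_1^{m+2}(1-y)$, while each tracker scores at most $W_1^m(q+1)(1-y)$.

Given the claim at position $p$, every tracker at position $p+1$ is dead, and the exit scores at least $W_{p+1}^{m+2}$. This proves the claim. The block ends with an exit, so the next block is also irregular, and the argument repeats.

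(2) If $u_i\le q$, the stated primary tracker is the first alive one.

If $u_i>q$, then $b$ is not a rung, so level $i$ is in the same regular block. By Lemma 4, $b$ is an alive tracker. All primary trackers at level $i+1$ are dead. A secondary tracker $g^+$ listed before $b^+$ has $g$ listed after $b$, so it is dead by Lemma 4. The test of $b^+$ equals $u_i>0$. Hence $b^+$ is best.

This last argument applies to each remaining level of the block. The block ends with a tracker, and (1) applies from there on. □

### 3.3 Calls

A *call at level $i$*, for $1\le i\le n+1$, is a maximal stretch of consecutive policies in a run of Simple PI that agree on levels $1,\dots,i-1$. The whole run is the *root* call. The calls at level $n+1$ are the individual policies evaluated.

During a call at level $i\le n$, the scores at level $i$ are fixed. That level holds actions $b_0,b_1,\dots$ of increasing score, ending with a best action. We call $b_0$ the *entry action*. Each $b_t$ gives a *child* call at level $i+1$. Simple PI switches a level only when no later level is improvable, so this child ends at a completion of its prefix. We refer to it as the *completion of $b_t$*. If level $i$ is regular, we call the call regular, and Lemma 5 shows that these completions are unique.

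**Definition 6** (Initial and fresh children). *In a regular call, partition the alive actions into* groups*: one for each non-empty band, and one for each alive tracker. The child given by $b_0$ is* initial*. The child given by $b_t$, $t\ge1$, is* fresh *if $b_t$ is alive and no earlier action of the call lies in its group.*

**Lemma 7.** *Suppose $b_t$ gives a fresh child of a regular call at level $i<n$, and this child is regular. For every $t'<t$, the action held at level $i+1$ by the completion of $b_{t'}$ is dead in the child.*

*Proof.* If that action is an exit, apply Lemma 4. Otherwise it is $b_{t'}^*$. Let $u_i\ge1$ be the score of $b_t$.

- If $b_{t'}$ is dead, the test of $b_{t'}^*$ is $1-u_i\le0$.
- If $b_{t'}$ is in band $j$, the test is $\theta_j-u_i$. This is non-positive because $b_t$ is in a higher band or is an alive tracker.
- If $b_{t'}$ is an alive tracker, the test is $2f_{i,b_{t'}}-u_i$. This is non-positive by Lemma 4. □

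We next count fresh children. Put
$$\alpha=k^{-1/L},\qquad X=\alpha H_q,\qquad Y=\alpha(H_{m+q}-H_m),$$
and note that $Y\le X$. A call is *uniform on* a set $U$ of actions if, given $b_0,\dots,b_t$, all members of $U$ that score more than $b_t$ are equally likely to be $b_{t+1}$.

**Lemma 8.** *In a regular call, let $U$ consist of the $r$ best actions, all alive. Suppose $b_0\notin U$ and the call is uniform on $U$.*

*(1) The call visits $H_r$ members of $U$ in expectation.*

*(2) If $U$ contains all alive actions, the expected number of fresh children is at least $X$. The expected number of fresh children given by rungs is at least $Y$.*

*Proof.* Rank the actions from the best downwards. For $\rho\le r$, the call starts outside the top $\rho$ actions and ends among them. By uniformity, the first of them that it visits is uniformly distributed. Hence it visits the interval of ranks $[\rho',\rho]$ with probability $(\rho-\rho'+1)/\rho$. Taking $\rho'=\rho$ and summing gives (1).

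For (2), suppose $m'\le m$ trackers are alive. The rung with score $x$ has rank $m'+q+1-x$. By inequality (1) of Section 3.2, each group occupies an interval of ranks $[\rho',\rho]$ with $\rho'\ge\alpha\rho$. So the group is visited with probability at least $\alpha\sum_{l=\rho'}^{\rho}1/l$.

Each visited group gives one fresh child. Summing over all groups gives at least $\alpha H_{m'+q}\ge X$. Summing over the bands gives at least $\alpha(H_{m'+q}-H_{m'})\ge Y$. □

## 4 Randomised Simple PI

Under RSPI, every call is uniform on every set, whatever happened before it began. It remains to find many calls whose entry action is dead.

**Lemma 9.** *Start RSPI with a dead action at level 1 and exits at all other levels. The expected number of policy evaluations is at least*
$$(1+X)^{n-\lfloor n/B\rfloor}\,Y^{\lfloor n/B\rfloor}.$$

*Proof.* Declare the root *counted*. For a counted call in position $p<B$, count its initial child and its fresh children. For a counted call in position $B$, count only the fresh children given by rungs. All counted calls at levels up to $n$ are then regular.

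We claim that the entry action of a counted call at level $j\le n$ is dead. If the path to it from the root uses only initial children, the entry action comes from the initial policy. It is dead by assumption or by Lemma 4.

Otherwise, let the last fresh child on the path be given by $b_t$ at level $i$. When our call begins, levels $i+1,\dots,j$ still hold their actions from the completion of $b_{t-1}$. If level $j$ holds an exit, it is dead by Lemma 4. If not, these levels hold $b_{t-1}^*,(b_{t-1}^*)^+,\dots$ by Lemma 5. The first of these is dead by Lemma 7. Whenever a level $l$ holds a dead tracker $g$, the test of $g^+$ is $2u_l-u_l\le0$. So all of them are dead, which proves the claim.

By Lemma 8, a counted call has at least $1+X$ counted children in expectation if $p<B$, and at least $Y$ if $p=B$. These bounds hold conditionally on the run before the call, so they multiply across levels. □

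**Theorem 10** (RSPI lower bound). *For all sufficiently large $k$, every $n\ge1$, and every $\gamma\in(0,1)$, there is an $n$-state, $k$-action MDP with discount factor $\gamma$, and an initial policy, from which the expected number of evaluations made by RSPI is at least*
$$\left(1+H_{k-1}-O(k^{-1/3}\ln k)\right)^n.$$

*Proof.* Take $B=\lceil k^{1/3}\rceil$ and $L=\lceil k^{1/3}\ln k\rceil$, and apply Lemma 3(a). Then $\alpha=1-O(k^{-1/3})$ and $m=\Theta(k^{2/3}\ln k)$, so
$$X=H_{k-1}-O(k^{-1/3}\ln k),\qquad Y=\left(\tfrac13-o(1)\right)\ln k.$$
The bound in Lemma 9 is at least the $n$-th power of
$$(1+X)\left(\frac{Y}{1+X}\right)^{1/B}=(1+X)\left(1-O(k^{-1/3})\right).\qquad\square$$

## 5 Ordinal Switching Rules

To defeat a general rule, we name the actions at random. At each level, one exit receives the label 1, and the other actions receive the labels $2,\dots,k$ in a uniformly random order, independently across levels. We apply Lemma 3(b) to the labelled system, and start from the policy that takes action 1 everywhere. By Lemma 3(b), a view is determined by the labels in the policy and the sign of the gain of each label.

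Random labels do not by themselves make the rule's choices uniform, because the policy can serve as memory. When the rule switches level $i$, it sees the labels of the best actions at all later levels. It can encode one of them in its choice at level $i$, and read it back when that later level is next switched. We show that in enough calls, every label that could be stored in this way is useless.

A view includes the policy, so no view occurs twice in a run. We may therefore draw the rule's response to every possible view in advance, and assume that the rule is deterministic. Probabilities below refer to the labelling. Actions are identified by their roles in Section 3.2 unless we speak of labels.

**Definition 11** (Trails and exposed actions). *The root has an empty* trail. *The trail of the child given by $b_t$ is its parent's trail, followed by the completions of $b_0,\dots,b_{t-1}$. An action is* exposed *in a call at level $i$ if it is held at level $i$ by the initial policy or by a policy on the trail.*

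The entry action is always exposed. It comes from the last policy on the trail, or from the initial policy if the trail is empty.

We now count calls of two types. The root has type I.

- For a type I call in position $p<B$, all fresh children have type I. If $p\le B-2$, its initial child has type II.
- For a type I call in position $B$, the fresh children given by rungs have type I.
- For a type II call, the children given by primary trackers have type I.

All these calls, at levels up to $n$, are regular.

**Lemma 12.** *Consider calls at levels up to $n$. In a type I call, every exposed action is dead. In a type II call, all primary trackers are alive and none is exposed.*

*Proof.* We use induction on the level. At the root, only an exit is exposed. Let $C$ be a call of either type at level $i<n$, and let $C'$ be a child of either type, given by $b_t$. By Lemma 5, each action exposed in $C'$ is one of the following:

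(a) an exit;

(b) the tracker $b_{t'}^*$ for some $t'<t$;

(c) a tracker $g^+$, where $g$ is a tracker exposed in $C$.

Suppose $C'$ has type II. Then $t=0$, so case (b) does not arise, and no primary tracker is exposed. Also $C$ has type I, so its entry action $b_0$ is dead. Thus $u_i\le0$, and every primary tracker is alive.

Suppose $C'$ has type I. Then it is fresh. This holds by definition if $C$ has type I. If $C$ has type II, it holds because $b_t$ is an alive tracker that is not exposed, and so differs from $b_0$.

Actions in case (a) are now dead by Lemma 4, and those in case (b) by Lemma 7. For case (c) we need $2f_{i,g}\le u_i$. If $C$ has type I, then $g$ is dead and $u_i>0$. If $C$ has type II, then $g$ is secondary while $b_t$ is an alive primary tracker, and Lemma 4 gives the inequality. □

Let $U$ be the set of alive actions in a type I call, and the set of primary trackers in a type II call. In both cases, $U$ consists of the $|U|$ best actions and contains no exposed action.

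The *record* of a call is its trail, together with the switch made at each policy on the trail. The record determines the call's prefix, entry action, and type.

**Lemma 13.** *Conditionally on its record, a call of either type at level $i\le n$ is uniform on $U$.*

*Proof.* Fix a record and actions $b_0,\dots,b_t$. Let $E$ be the event that a call at level $i$ with this record occurs and begins with these actions, and assume $E$ is possible.

Each child of a regular call ends at its unique completion, whatever happens inside it. So $E$ occurs exactly when the rule makes the prescribed switches at the policies on the trail and at the completions of $b_0,\dots,b_{t-1}$.

Let $a,a'\in U$ both score more than $b_t$. Exchange their labels at level $i$. Neither is an exit, so this is a bijection on the possible labellings. We check that it leaves the relevant views unchanged.

- At a policy on the trail, level $i$ holds an exposed action, which is neither $a$ nor $a'$. By Lemma 5, both $a$ and $a'$ have negative gain there.
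- At the completions of $b_0,\dots,b_t$, level $i$ holds neither $a$ nor $a'$, and both have positive gain.

The rule therefore selects the same labels at all these policies after the exchange. None of the switches prescribed by $E$ is to $a$ or $a'$. So the exchange preserves $E$, and within $E$ it swaps the events $b_{t+1}=a$ and $b_{t+1}=a'$. □

**Theorem 14** (Lower bound for all ordinal rules). *For all sufficiently large $k$, every $n\ge1$, and every ordinal rule, there is a discounted $k$-action MDP with $n$ states and a sink, and an initial policy, from which the expected number of evaluations made by Simple PI with that rule is at least*
$$\left(1+H_{k-1}-O\!\left(\frac{\ln\ln k}{\ln k}\right)\right)^n.$$

*Proof.* Take $B=\lceil\ln^2k\rceil$ and $L=\lceil k/\ln^3k\rceil$, so that $m=(1+o(1))k/\ln k$. Put $Z=H_{L+1}$. For large $k$,
$$X=H_{k-1}-O(1/\ln k),\qquad Y\ge1,\qquad X-O(\ln\ln k)\le Z\le X.\tag{2}$$

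Let $N_i$ be the expected number of type I calls at level $i$, so $N_1=1$. If level $i\le n$ has position $p$, then lemmas 8, 12, and 13 give
$$N_{i+1}\ge\begin{cases}XN_i,&p=1,\\ XN_i+ZN_{i-1},&1<p<B,\\ YN_i,&p=B.\end{cases}$$
The term $ZN_{i-1}$ counts the children of type II calls.

Let $\lambda$ be the positive root of $\lambda^2=X\lambda+Z$, and put $\kappa=XY/\lambda^2\le1$. If a block begins at level $i$, induction on $d$ gives $N_{i+d}\ge X\lambda^{d-1}N_i$ for $0\le d<B$. Hence $N_{i+B}\ge\kappa\lambda^BN_i$ across each full block. It follows that
$$N_{i+1}\ge X\lambda^{i-1}\kappa^{\lfloor i/B\rfloor}\qquad(0\le i\le n).$$

The calls at level $n+1$ include those of type I. They also include the initial children of the type I calls at level $n$, which do not have type I. Since $X\ge Z$, the expected number of evaluations is at least
$$N_{n+1}+N_n\ge\kappa^{n/B}\lambda^{n-2}(X\lambda+X)\ge\left(\lambda\kappa^{1/B}\right)^n.$$

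It remains to estimate the base. We have $\lambda=X+Z/\lambda\le X+1$, and so by (2),
$$\lambda\ge X+\frac{Z}{X+1}=1+H_{k-1}-O\!\left(\frac{\ln\ln k}{\ln k}\right).$$
Also $\ln(1/\kappa)=O(\ln\ln k)$, so $\kappa^{1/B}=1-O(\ln\ln k/\ln^2k)$.

The bound thus holds on average over labellings for every deterministic rule, and hence for every randomised rule. Some fixed labelling attains at least the average. □

We add a remark on the size of these MDPs. By induction, the coefficients at position $p$ have absolute value at most $W_{p+1}$. So Lemma 3 applies with $W=(2k)^{(m+4)^B}$, which does not depend on $n$. For fixed $k$ (and fixed rational $\gamma$ in Theorem 10), the MDPs have descriptions of length polynomial in $n$.

With our choices of $B$, this length is superpolynomial in $k$. Taking $B=1$ and $L=\lceil\ln^2k\rceil$ makes it polynomial in both $n$ and $k$. Then $N_{i+1}\ge YN_i$ at every level, so every ordinal rule still needs $Y^n=(\ln k-O(\ln\ln k))^n$ expected evaluations.

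## 6 Guess-and-Max

Guess-and-Max draws $\tau$ policies independently and uniformly, and returns one with the largest sum of state values. Sampling before local search goes back to Aldous (1983). Our bounds so far used a chosen initial policy, so guessing might be expected to avoid them. We now show that it does not, even if the sum of values is replaced by any other criterion.

**Theorem 15** (Guess-and-Max with RSPI). *For all sufficiently large $k$, every $n\ge1$, and every $\gamma\in(0,1)$, there is an $n$-state, $k$-action MDP with discount factor $\gamma$ on which the following holds for every $\tau\ge1$. An algorithm that evaluates $\tau$ uniformly random policies, selects one of them in any way, and runs RSPI from it, makes at least*
$$\frac{\left(\ln k-O((\ln\ln k)^2)\right)^n}{4\ln^2k}$$
*policy evaluations in expectation.*

*Proof.* Take $B=1$ and $L=\lceil\ln^2k\rceil$, and apply Lemma 3(a). Then $Y=\ln k-2\ln\ln k+O(1)$, so $1\le Y\le\ln k$. Call a rung *low* if at least $\sqrt k$ rungs score more. For large $k$, all but at most $k^{2/3}$ actions of each level are low rungs.

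Suppose the initial policy holds a low rung $b$ at level $i$. We claim that RSPI makes at least $Y^{n-i}/2$ expected evaluations. This is trivial for $i=n$, so let $i<n$.

The first call at level $i$ must switch away from $b$. By Lemma 5, when it does so, level $i+1$ holds the primary tracker $b^*$ and all later levels hold exits. Let $\rho\ge\sqrt k$ be the number of rungs above $b$. By inequality (1), at least $\alpha\rho-1$ of them lie in higher bands. The switch therefore goes to a higher band with probability at least
$$\frac{\alpha\rho-1}{\rho+m+2}\ge\frac12.$$
In that event $b^*$ becomes dead. The resulting child is a run of RSPI on a copy of our system with $n-i$ levels, with the new rung's score as $u_0$. Lemma 9 proves the claim.

If $\tau\ge Y^n$, the guesses alone give the theorem. Otherwise put
$$d=\lceil3\log_k(2\tau)\rceil\le2+\frac{3n\ln Y}{\ln k}.$$
Suppose $d\le n$. A random policy has no low rung in its first $d$ levels with probability at most $k^{-d/3}\le1/(2\tau)$. So with probability at least $1/2$, all $\tau$ policies have one. Whichever is selected, the claim applies, and the expected cost is at least $Y^{n-d}/4$. This bound is trivially true if $d>n$.

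Finally,
$$\frac{Y^{n-d}}4\ge\frac{\left(Ye^{-3(\ln Y)^2/\ln k}\right)^n}{4Y^2}\ge\frac{\left(Y-3(\ln\ln k)^2\right)^n}{4\ln^2k}.\qquad\square$$

## 7 Conclusion

Together with Theorem 2, our results determine the worst-case cost of RSPI as $(1+H_{k-1}-o(1))^n$, where the error term vanishes as $k\to\infty$, uniformly in $n$. The same expression gives the worst-case cost of the best ordinal rule for Simple PI. Initialising RSPI with Guess-and-Max leaves the leading term $\ln k$ of the base unchanged.

Our estimates are asymptotic in $k$, and do not settle the exact base for a fixed $k\ge3$. Theorem 14 also does not cover rules that retain information between iterations, or that use the numerical values of the gains. A substantially better action-switching rule for Simple PI would have to use information of this kind, or read the MDP directly.
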